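# Adaptive minimax estimation of smooth hypergraphons of growing order, with arbitrary or random latent positions

Claude

*Autonomous unpublished manuscript*

## 1 Notation and problem setting

Fix integers $2\le m\le n/2$ and $d\ge1$. Let $E$ be the set of $m$-element subsets of $[n]$, and put $B=|E|=\binom nm$. We identify a symmetric tensor without diagonal entries with a vector in $\mathbb R^E$, and use the norm
$$\|\theta\|^2=\frac1B\sum_{\omega\in E}\theta_\omega^2 .$$
This is at least $n^{-m}\|\theta\|_F^2$, so our upper bounds also hold in that normalization.

Vertex $i$ has an unobserved position $\xi_i\in[0,1]^d$, and $\xi_\omega=(\xi_i)_{i\in\omega}$. Given the positions, we observe independent variables
$$\mathcal A_\omega\sim\text{Bernoulli}(\rho\,\theta_\omega),\qquad \theta_\omega=f(\xi_\omega),\qquad \omega\in E. \tag{1}$$
The sparsity $\rho\in(0,1]$ is known, and $N=\rho B$ is the effective sample size. Write $|\cdot|$ for the sup norm on $\mathbb R^d$.

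**Definition 1.** For $\alpha,L>0$, the class $\mathcal H(\alpha,L)$ consists of the symmetric functions $f\colon([0,1]^d)^m\to[0,1]$ whose partial derivatives of every order $0\le|\beta|<\alpha$ satisfy
$$|\partial^\beta f(x)-\partial^\beta f(y)|\le L\sum_{i=1}^m|x_i-y_i|^{(\alpha-|\beta|)\wedge1}.$$

For $d=1$ and $\alpha\le1$, this is the class of Lee [2021]. We study two minimax risks,
$$\mathcal R_{\rm fix}=\inf_{\hat\theta}\sup_{f,\,\xi}\mathbb E\|\hat\theta-\theta\|^2,\qquad 
\mathcal R_{\rm iid}=\inf_{\hat\theta}\sup_{f}\mathbb E\|\hat\theta-\theta\|^2,$$
with $f\in\mathcal H(\alpha,L)$. In the first, the positions are arbitrary. In the second, they are i.i.d. uniform. Clearly $\mathcal R_{\rm iid}\le\mathcal R_{\rm fix}$.

Set $s=\lceil\alpha\rceil$ and $\gamma=2\alpha/d$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $\alpha$ and $d$. In particular, they do not depend on $n,m,\rho,L$.

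For $\rho=d=1$ and $\alpha\le 1$, Theorem 2.1 of Lee [2021] gives the upper bound $n^{-2m\alpha/(m+2\alpha)}+\log n/n^{m-1}$, without tracking the dependence of the constant on $m$. We determine $\mathcal R_{\rm fix}$ for $\alpha\le1$ and $\mathcal R_{\rm iid}$ for every $\alpha>0$, up to constants, in every latent dimension and for all $n,m,\rho,L$ as above. One estimator attains both risks without knowing $\alpha$, $L$, $d$ or the type of design. For dense hypergraphs with fixed $L$ and $\alpha\le1$, the two risks have different orders exactly when $m/\log n$ is unbounded.

## 2 Probability tensor estimation

For a real number $M\in[1,B]$, which will be a model dimension, define
$$K=\log(eM),\qquad r=\log(eB/M),\qquad k=m(e^{K/m}-1),$$
$$\Phi_{\rm fix}(M)=\Big(1+\frac mk\Big)k^{-\gamma},\qquad \Phi_{\rm iid}(M)=\Phi_{\rm fix}(M)\Big(1\wedge\frac rm\Big)^{\gamma}.$$
Both functions are continuous and decreasing. With $u=mL^2N/n$, the rates are
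$$\varepsilon_\bullet=1\wedge\left[\min_{1\le M\le B}\Big\{\frac MN+L^2\Phi_\bullet(M)\Big\}+\frac nN\log(1+u)\right],\qquad \bullet\in\{{\rm fix},{\rm iid}\}. \tag{2}$$
Corollary 2.3 evaluates them in the main regimes. From the definitions and $(n/m)^m\le B\le(en/m)^m$,
$$1\le K\le k\le eM,\qquad r\ge1,\qquad K+r\ge m\log2,\qquad m+k\asymp ne^{-r/m}. \tag{3}$$
Consequently,
$$\Phi_{\rm fix}\asymp\Big(1+\frac mk\Big)^{1+\gamma}\Big(\frac{e^{r/m}}n\Big)^\gamma,\qquad 
\Phi_{\rm iid}\asymp\Big(1+\frac mk\Big)^{1+\gamma}\Big(\frac{e^{r/m}-1}n\Big)^\gamma. \tag{4}$$

For integers $d,s\ge1$, $J\ge0$ and $M\in[1,B]$, Lemmas 1 and 2 below each supply a list of at most $2^{Jdn}$ subspaces of $\mathbb R^E$. Take all these lists together, and give each listed space $V$ the weight
$$w_V=(Jdn+1)\log2+2\log\{16\,d\,s\,(J+1)M\}.$$
Then $\sum_Ve^{-w_V}\le1$. Let $\Lambda_V$ be the lattice $N^{-1/2}\mathbb Z^{\dim V}$ in an orthonormal basis of $V$. Let $\bar v$ denote $v$ clipped entrywise to $[0,1]$. Our estimator is $\hat\theta=\bar{\hat v}$, where
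$$(\hat V,\hat v)\in\operatorname*{arg\,min}_{V,\ v\in\Lambda_V}\Big\{\|\mathcal A/\rho-\bar v\|^2+\|v-\bar v\|^2+\operatorname{pen}(V)\Big\},\qquad \operatorname{pen}(V)=\frac{24\dim V+8w_V}N. \tag{5}$$
The minimum is attained because the criterion has finite sublevel sets. The lists of Lemma 2 use auxiliary randomness independent of the data. We make no claim of computational efficiency.

### 2.1 Under arbitrary latent positions

**Lemma 1** (Approximation for arbitrary positions)**.** There is a list of at most $2^{Jdn}$ subspaces, each of dimension at most $eM$, with the following property. For all $\alpha\le1$, $f\in\mathcal H(\alpha,L)$ and $\xi$,
$$\min_V\operatorname{dist}^2(\theta,V)\lesssim L^2\Phi_{\rm fix}(M)+mL^22^{-2J\alpha}.$$

*Proof.* Label each vertex by the dyadic cube of side $2^{-J}$ containing its position. There are $2^{Jdn}$ labelings, and we construct one space for each.

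The nonempty sets $\{i:\xi_i\in Q\}$, for dyadic cubes $Q$ of side at least $2^{-J}$, are nested or disjoint. Extend them to a binary tree with leaves $[n]$, by a rule that uses only the labeling. The level of an internal node is the largest $j\le J$ such that its positions lie in one dyadic cube of side $2^{-j}$. For $j<J$, at most $2^{(j+1)d}$ internal nodes have level $j$.

Expand $\theta=\sum_\nu a_\nu e_\nu$ in the basis of Lemma 7, whose notation we use. Exchanging $i$ and $i'$ changes at most a fraction $2m/n$ of the hyperedges. Hence, if $I$ is the vertex set of a cube of side $2^{-j}$,
$$\sum_\nu t_I(\nu)a_\nu^2\le\frac2{|I|}\langle\theta,\Omega_I\theta\rangle=\frac1{|I|}\sum_{\{i,i'\}\subset I}\|\theta-S_{ii'}\theta\|^2\le\frac{m|I|}nL^22^{-2j\alpha}.$$
Summing over these cubes gives
$$\sum_\nu\#\{\text{members of }\nu\text{ of level}\ge j\}\,a_\nu^2\le mL^22^{-2j\alpha},\qquad 0\le j\le J.$$
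Thus the multisets containing a node of level $J$ carry squared norm at most $mL^22^{-2J\alpha}$. Apply Lemma 6, with $s=1$, to the remaining multisets. Let $V$ be the span of the selected $e_\nu$. □

**Theorem 2.1** (Arbitrary positions)**.** Let $0<\alpha\le1$ and $2\le m\le n/2$. For every $f\in\mathcal H(\alpha,L)$, every $\xi$ and every $t>0$, the estimator (5) satisfies
$$\|\hat\theta-\theta\|^2\le C\Big(\varepsilon_{\rm fix}+\frac tN\Big)$$
with probability at least $1-2e^{-t}$. Moreover, $\mathcal R_{\rm fix}\asymp\varepsilon_{\rm fix}$.

**Remark 1.** For fixed $m,L$ and $\rho=d=1$, the choice $t=N\varepsilon_{\rm fix}$ recovers both the rate and the exponential confidence level of Lee [2021, Theorem 2.1]. The block approximation used there has squared error $m^2L^2k^{-2\alpha}$ with $k$ blocks. In Lemma 1, the corresponding term has no factor of $m$ once $k\ge m$.

**Remark 2.** Theorem 2.1 also covers $n/2<m\le n-2$, with $m$ replaced by $n-m$. Let
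$$W(x,y)=\min_\sigma\sum_i|x_i-y_{\sigma(i)}|^\alpha,$$
where $\sigma$ ranges over permutations. For $\alpha\le1$, McShane's extension theorem shows that $\theta\in[0,1]^E$ arises from $\xi$ and some $f\in\mathcal H(\alpha,L)$ if and only if
$$|\theta_\omega-\theta_{\omega'}|\le L\,W(\xi_\omega,\xi_{\omega'})\quad\text{for all }\omega,\omega'. \tag{6}$$
By Kantorovich–Rubinstein duality, $W$ is a norm of the difference of the two counting measures. It is therefore unchanged when both hyperedges are complemented.

*Proof of Theorem 2.1.* The loss is at most one, so assume $\varepsilon_{\rm fix}<1$. Round the minimizer $M$ in (2) up to an integer. This at most doubles the objective. Let $J\ge0$ be the smallest integer with $2^{2J(\alpha\wedge1)}\ge u$. Treating $u\le1$ and $u>1$ separately gives
$$mL^22^{-2J(\alpha\wedge1)}+\frac{nJ}N\lesssim\frac nN\log(1+u). \tag{7}$$
Since $w_V\lesssim nJ+M$, Lemmas 1 and 5 give the deviation bound. Integration in $t$ bounds the risk. The lower bound is proved in Theorem 3.1. □

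### 2.2 Under random latent positions

Random positions contain unusually close pairs. A large hyperedge typically contains exactly one member of many such pairs, and exchanging those members barely changes its probability. This is the source of the extra factor in $\Phi_{\rm iid}$.

**Lemma 2** (Approximation for random positions)**.** Let the positions be i.i.d. uniform. There is a random list of at most $2^{Jdn}$ subspaces of dimension at most $CM$, independent of $(\xi,\mathcal A)$, such that for all $f\in\mathcal H(\alpha,L)$,
$$\mathbb E\min_V\operatorname{dist}^2(\theta,V)\lesssim L^2\Phi_{\rm iid}(M)+mL^22^{-2J(\alpha\wedge1)}.$$
The list does not depend on $L$, and it depends on $\alpha$ only through $s$.

*Proof.* Draw auxiliary i.i.d. uniform variables $U_i\in[0,1]^d$, and set $z_i=2^{-J}(\lfloor2^J\xi_i\rfloor+U_i)$. The $z_i$ are i.i.d. uniform. Given $U$, the vector $z$ has $2^{Jdn}$ possible values. Given the dyadic cubes containing the positions, $z$ is an independent copy of $\xi$. The Efron–Stein inequality therefore gives
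$$\mathbb E\{f(\xi_\omega)-f(z_\omega)\}^2\le mL^22^{-2J(\alpha\wedge1)}.$$
Put $\theta^z=(f(z_\omega))_{\omega\in E}$. It suffices to construct a space $V(z)$ with
$$\dim V(z)\le CM,\qquad \mathbb E\operatorname{dist}^2(\theta^z,V(z))\lesssim L^2\Phi_{\rm iid}(M).$$

*Case 1: $r>m/328$.* Here $\Phi_{\rm iid}\asymp\Phi_{\rm fix}$. In $L^2([0,1]^d)$, let $P_j$ project onto piecewise polynomials of degree less than $s$ on the dyadic cubes of side $2^{-j}$. Let $P_{-1}$ project onto constants. Take an orthonormal basis of the range of $P_j-P_{j-1}$ as the modes of level $j$. There are at most $C2^{jd}$ of them.

Normalized symmetrized products of at most $m$ modes form an orthonormal basis of the symmetric functions. Let $a_\nu$ be the coefficients of $f$, and let $\nu_j$ count the modes of level $j$ in $\nu$. By Definition 1 and Taylor's theorem,
$$\sum_\nu\nu_ja_\nu^2=\sum_{i=1}^m\|(P_j-P_{j-1})^{(i)}f\|_{L^2}^2\lesssim mL^22^{-2j\alpha},$$
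where the superscript indicates action on $x_i$. Apply Lemma 6 and evaluate the selected basis functions at the points $z_\omega$. Their span is the required $V(z)$, because each $z_\omega$ is uniform.

*Case 2: $r\le m/328$.* Set $p=\lceil40nr/m\rceil\le n/8$. Choose $p$ disjoint vertex pairs so as to minimize the largest distance $h$ between paired $z_i$. We first show that
$$\mathbb Eh^{2\alpha}\lesssim(p/n^2)^\gamma. \tag{8}$$

Hilbert's space-filling curve is measure preserving and $1/d$-Hölder. Represent the $z_i$ as images of uniform points of $[0,1]$, and pair their order statistics of ranks $2l-1$ and $2l$. If $g$ is the $p$-th smallest gap among these pairs, then $h\lesssim g^{1/d}$. The exponential representation of spacings gives
$$g\Gamma\ \overset{\rm law}=\ \sum_{l=1}^p\frac{\mathcal E_l}{\lfloor n/2\rfloor-l+1}.$$
Here the $\mathcal E_l$ are standard exponentials, and $\Gamma\sim\text{Gamma}(n+1)$ is independent of $g$. The denominators are at least $n/4$. Taking $L^{\gamma\vee1}$ norms proves (8).

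Exchanges within the $p$ pairs partition $E$ into orbits. The orbit of $\omega$ is a discrete cube whose dimension $t(\omega)$ is the number of pairs with exactly one member in $\omega$. On an orbit with $t\ge8s$, keep the Walsh characters of degree at most $t/4$. On any other orbit, keep all characters. These functions span $V(z)$.

For $s$ distinct directions of an orbit, the mixed difference of $\theta^z$ is at most $CLh^\alpha$ in absolute value. Indeed, this difference annihilates the Taylor polynomial of total degree $s-1$ in the corresponding $s$ arguments. Let $a_R$ be the Walsh coefficients of $\theta^z$ on the orbit. Parseval's identity, summed over all choices of $s$ directions, gives
$$\sum_R\binom{|R|}s a_R^2\lesssim\binom ts L^2h^{2\alpha}.$$
If $t\ge8s$ and $|R|>t/4$, then $\binom ts\le8^s\binom{|R|}s$. Hence $\operatorname{dist}^2(\theta^z,V(z))\lesssim L^2h^{2\alpha}$. By (8) and (4), its expectation is at most $CL^2(r/(mn))^\gamma\lesssim L^2\Phi_{\rm iid}(M)$.

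It remains to bound the dimension. Hoeffding's inequality gives $\dim V(z)\le e^sB\,\mathbb E_\omega e^{-t(\omega)/8}$ for uniform $\omega\in E$. The pairs cover at most $n/4$ vertices. By Hoeffding's inequality for sampling without replacement, they contain more than $m/2$ members of $\omega$ with probability at most $e^{-m/8}$.

Now reveal membership in $\omega$ one pair at a time. At least $n/4$ nonmembers always remain unrevealed. While at least $m/2$ members remain, the next pair is split with conditional probability at least $m/(4n)$. Therefore
$$\mathbb E_\omega e^{-t(\omega)/8}\le e^{-m/8}+\Big(1-(1-e^{-1/8})\frac m{4n}\Big)^p\le2e^{-pm/(40n)}\le2e^{-r}.$$
Since $Be^{-r}=M/e$, the dimension is at most $CM$. □

**Theorem 2.2** (Random positions)**.** Let $\alpha>0$ and $2\le m\le n/2$, and let the positions be i.i.d. uniform on $[0,1]^d$. The same estimator (5) satisfies
$$\sup_{f\in\mathcal H(\alpha,L)}\mathbb E\|\hat\theta-\theta\|^2\asymp\mathcal R_{\rm iid}\asymp\varepsilon_{\rm iid}.$$

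**Remark 3.** For fixed $m$ and $L$, the rate has order
$$1\wedge\Big\{N^{-\frac{2\alpha}{md+2\alpha}}+\frac nN\log\Big(1+\frac Nn\Big)\Big\}.$$
For $m=2$ and $d=1$, this is due to Gao et al. [2015] in the dense case and Klopp et al. [2017] in the sparse case. Lee and Wang [2021] obtained the dense rate for all $\alpha$, with fixed order and positions on a permuted one-dimensional grid, using blockwise polynomials. Balasubramanian [2021] proved the upper bound for fixed $m$, $\alpha=d=1$ and $\rho\ge n^{-2/(m+1)}\log^2n$, and left sparser hypergraphs open. Theorem 2.2 removes that restriction. None of these results gives the risk when $m$ grows.

*Proof of Theorem 2.2.* Choose $M$ and $J$ as in the proof of Theorem 2.1, now with $\Phi_{\rm iid}$. Apply Lemma 5 conditionally on $(\xi,U)$ and integrate its tail bound. Lemma 2 and (7) then give the upper bound. The lower bound is proved in Theorem 3.1. □

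### 2.3 Explicit rates

**Corollary 2.3.** Let $2\le m\le n/2$, and allow constants to depend also on $L$. Statements about $\mathcal R_{\rm fix}$ assume $\alpha\le1$.

(a) If $\rho=1$, then uniformly in $m$,
$$\mathcal R_{\rm fix}\asymp n^{-\frac{2m\alpha}{md+2\alpha}}+\frac{\log n}{n^{m-1}},\qquad
\mathcal R_{\rm iid}\asymp n^{-\frac{2m\alpha}{md+2\alpha}}\Big(1\wedge\frac{\log n}m\Big)^{2\alpha/d}+\frac{\log n}{n^{m-1}}.$$

(b) If $N=n^a$ with $a>1$, and $m\ge2\log(eN)$, then, with constants depending also on $a$, both risks have order
$$1\wedge\frac m{(\log n)^{1+2\alpha/d}}.$$

**Remark 4.** Take $\rho=d=1$ and $\alpha\le1$. The rate of Lee [2021] is then exact for arbitrary positions, with a constant free of $m$. Under the uniform positions assumed in that note, it is too large by the factor $(m/\log n)^{2\alpha}$ when $m\ge\log n$. For $m\asymp n$, the optimal rate is $(\log n)^{2\alpha}n^{-4\alpha}$ in place of $n^{-2\alpha}$. In the setting of (b), consistent estimation is possible exactly when $m=o((\log n)^{1+2\alpha/d})$.

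*Proof.* We may assume that $n$ is large.

(a) Here $M/N=e^{1-r}$ decreases in $r$, while $\Phi_\bullet$ increases in $r$.

Suppose $m\le\log n$, and take $r=\frac{m\gamma}{m+\gamma}\log n$. Then $r\gtrsim m$ and $K\ge m\log(n/m)-r\ge m$. By (4), both $M/N$ and $\Phi_\bullet$ have order $n^{-m\gamma/(m+\gamma)}$. So does the minimum in (2).

Suppose $m>\log n$, and consider $\frac\gamma2\log n\le r\le3\gamma\log n$. In this range $K\ge\frac12\log B\ge m/4$, so (4) gives
$$\Phi_{\rm fix}\asymp n^{-\gamma}\asymp n^{-m\gamma/(m+\gamma)},\qquad \Phi_{\rm iid}\asymp n^{-\gamma}(\log n/m)^\gamma.$$
The term $M/N$ is larger than these quantities at the left endpoint and smaller at the right endpoint. This determines the minimum.

The last term of (2) has order $\log n/n^{m-1}$ when $m\le\lceil4\gamma\rceil+2$. For larger $m$, it is $O(nB^{-1/2})=O(n^{-2\gamma})$. Both it and $\log n/n^{m-1}$ are then absorbed by the first term.

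(b) For $M\le N$ we have $K\le m/2$. Thus $k\asymp K$, $r\ge m/6$ and $\Phi_\bullet\asymp mK^{-1-\gamma}$. For $M\ge N$ we have $M/N\ge1$. These facts give the lower bound. For the upper bound, take $M=\sqrt N$ and note that the last term of (2) is $O(n^{1-a}\log n)$. □

## 3 Lower bounds

We repeatedly use
$$\mathrm{KL}\big(\text{Bernoulli}(\rho a)\,\|\,\text{Bernoulli}(\rho a')\big)\le6\rho(a-a')^2,\qquad a,a'\in[1/4,3/4]. \tag{9}$$
Comparing two constant hypergraphons gives
$$\mathcal R_{\rm iid}\gtrsim1\wedge N^{-1}. \tag{10}$$

Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. Given a partition of $[0,1]^d$ into $D$ equal cubes, called cells, let $\psi_a$ be the copy of $\psi$ on cell $a$, with unchanged height. Write $\Psi=(\psi_a)_{a\le D}$.

### 3.1 Nonparametric rate

**Lemma 3.** For every $M\in[1,B]$,
$$\mathcal R_\bullet\gtrsim\min\{1,\ M/N,\ L^2\Phi_\bullet(M)\}.$$
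This holds for all $\alpha>0$ when $\bullet={\rm iid}$, and for $\alpha\le1$ when $\bullet={\rm fix}$.

*Proof.* Put $\varphi=\frac12\operatorname{sech}^2$ and $b(t)=\int\sqrt{\varphi(y)\varphi(y-t)}\,dy$. All derivatives of $\log\varphi$ of positive order are bounded. We have $0<b\le1$ and $\int b=\pi^2/2$. By Plancherel's theorem, $b$ is the characteristic function of a probability density $\mu$ that is continuous and positive at zero.

For random positions we apply Lemma 8 to two families of densities. In each case we show that the average affinity $\eta$ defined there is $O(1/M)$.

*Case 1: $K\le c_0m$, for a small constant $c_0$.* Take $D=q^d\le m/100$ cells, and set
$$\lambda=\sqrt{D/m},\qquad F(x)=\lambda\sum_i\Psi(x_i),\qquad p_x(y)=\prod_{a=1}^D\varphi(y_a-F_a(x)).$$
The hypotheses of Lemma 8 hold because the $\psi_a$ have disjoint supports. Also,
$$\eta=\mathbb E\prod_ab\big(F_a(\xi_{\omega'})-F_a(\xi_\omega)\big).$$

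Outside an event of probability $e^{-m/8}$, the number $m'=|\omega'\setminus\omega|$ is at least $m/4$. Call a cell heavy if it contains at least $m'/(2D)$ of these $m'$ positions. Heavy cells together contain at least $m'/2$ of them. A union bound and Hoeffding's inequality show that there are at most $D/4$ heavy cells with probability at most $2^De^{-m'/8}\le e^{-D}$.

Condition on $\omega,\omega',\xi_\omega$ and the cells of the other positions. The factors in the product are now independent. For a heavy cell, the argument of $b$ is a constant plus at least $1/(8\lambda^2)$ independent copies of $\lambda\psi(U)$, with $U$ uniform. Its characteristic function has modulus at most $e^{-ct^2}$ for $|t|\le1$. The expectation of that factor is therefore at most
$$1-\int_{-1}^1(1-e^{-ct^2})\mu(t)\,dt<1.$$
It follows that $\eta\le3e^{-c_1D}$ for some $c_1\in(0,1)$.

Take $q=\lceil(K/c_1)^{1/d}\rceil$, and choose $c_0$ small enough that $D\le m/100$. Then $\eta\lesssim1/M$ and $\lambda^{-2}q^{-2\alpha}\asymp mK^{-1-\gamma}\gtrsim\Phi_{\rm iid}(M)$.

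*Case 2: $K>c_0m$.* For real $q\ge1$ and $y\in\mathbb R^d$, let $\varphi_q(y)=\prod_lq\varphi(qy_l)$ and $b_q(y)=\prod_lb(qy_l)$. Put $\tau=\int b_q=(\pi^2/(2q))^d$. Lemma 8 applies with $\lambda=1$ to
$$p_x(y)=\frac1{m!}\sum_\sigma\prod_{i=1}^m\varphi_q(y_{\sigma(i)}-x_i),\qquad y\in(\mathbb R^d)^m,$$
where the sum is over permutations. Subadditivity of the square root gives $\int\sqrt{p_xp_{x'}}\le\sum_\sigma\prod_ib_q(x_i-x'_{\sigma(i)})$. Hence
$$B\eta\le\sum_{\sigma\colon[m]\to[n]\text{ injective}}\mathbb E\prod_{i=1}^mb_q(\xi_i-\xi_{\sigma(i)}).$$

The arcs $i\to\sigma(i)$ with $\sigma(i)\ne i$ form vertex-disjoint paths and cycles. A path with $l$ arcs contributes at most $\tau^l$. A cycle with $l$ arcs contributes at most $\tau^{l-1}$, by dropping one factor. Cycles lie in $[m]$, so at most $m^l/l$ have length $l$. If $m\tau\le1/2$, we obtain
$$B\eta\le(1+n\tau)^m\exp\Big(\sum_{l\ge2}\frac{m^l\tau^{l-1}}l\Big)\le\{(1+n\tau)e^{m\tau}\}^m\le(1+3n\tau)^m.$$

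Choose $q$ so that $\tau=(e^{r/m}-1)/(10n)$. Since $e^{r/m}\le e^{3/2}n/m$, we have $m\tau\le1/2$ and $q\ge1$. Then $\eta\le e^r/B=e/M$. By (4), $q^{-2\alpha}\asymp\tau^\gamma\asymp\Phi_{\rm iid}(M)$. This completes the proof for random positions.

*Arbitrary positions.* If $r\ge m/2$, then $\Phi_{\rm fix}\asymp\Phi_{\rm iid}$, and the claim follows from $\mathcal R_{\rm fix}\ge\mathcal R_{\rm iid}$. If $r<m/2$, then $K\ge m/6$ and $\Phi_{\rm fix}\asymp n^{-\gamma}$. Choose positions with mutual distances at least $h\asymp n^{-1/d}$, and let $\delta=\frac14(1\wedge Lh^\alpha)$. By (6), every vector in $\{1/2\pm\delta\}^E$ is admissible. Under independent random signs, each sign is seen through one Bernoulli variable. By (9), the Bayes risk is at least $c\delta^2$. □

### 3.2 Clustering rate

**Lemma 4.** For every $\alpha>0$,
$$\mathcal R_{\rm iid}\gtrsim1\wedge\frac nN\log\{1+(u\wedge n)\}.$$

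*Proof.* We use functions of the first latent coordinate only, so we may take $d=1$. By (10), we may assume that $n$ exceeds a large constant. Let $D$ be a power of two with $D_0\le D\le n^{1/8}$, where $D_0$ is a large fixed power of two.

*Step 1: two hypergraphons.* Let $H$ be Sylvester's symmetric Hadamard matrix, so $H_{ab}=\pm1$ and $H^2=D\,\mathrm{Id}$. Let $\chi_0$ be a smooth $[0,1]$-valued cutoff, equal to one on $[0,1]$ and zero on $[2,\infty)$. Define
$$F(x)=\frac1{\sqrt m}\sum_i\Psi(x_i),\qquad h(x)=\chi_0\big(\|F(x)\|_2^2/D\big)\exp\Big(\frac{\mathrm i}8F(x)^\top HF(x)\Big).$$
By the chain rule, the derivatives of $h$ of orders $1,\dots,s$ are bounded by $CD^C/\sqrt m$. Thus, for some constant $a_0\ge2$, the functions $\frac12+\delta\operatorname{Re}h$ and $\frac12+\delta\operatorname{Im}h$ belong to $\mathcal H(\alpha,L)$ when
$$\delta^2=c_2\min\Big\{1,\ mL^2D^{-2a_0},\ \frac{n\log D}N\Big\}. \tag{11}$$
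Here $c_2$ is a small constant.

Split $[n]$ into sets $I_1,I_2$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$. Give the statistician the data $\mathcal D$ consisting of $\xi_{I_2}$ and one hypergraph from each of the two functions, drawn independently given the same $\xi$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal D$. Adding the two Bayes risks gives, for uniform $\omega$,
$$2\mathcal R_{\rm iid}\ge\frac{\delta^2}2\,\mathbb E|h(\xi_\omega)-h(\xi'_\omega)|^2.$$
We show that the expectation is bounded below.

Both $\xi$ and $\xi'$ have i.i.d. uniform entries, and $\mathbb E\|F(\xi_\omega)\|_2^2\le1$. Each cutoff thus differs from one with probability at most $1/D$. So
$$\mathbb E|h(\xi_\omega)-h(\xi'_\omega)|^2\ge\mathbb E|e^{\mathrm iP(\omega)}-1|^2-8/D, \tag{12}$$
where
$$P(\omega)=\frac1{8m}\sum_{i,j\in\omega}Q_{ij},\qquad Q_{ij}=\Psi(\xi_i)^\top H\Psi(\xi_j)-\Psi(\xi'_i)^\top H\Psi(\xi'_j)\in[-2,2].$$

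*Step 2: reduction to four vertices.* Choose $2m$ distinct vertices uniformly, and arrange them in pairs $(i_l,i'_l)$, $l\le\lfloor m/2\rfloor$, and $(j_t,j'_t)$, $t\le\lceil m/2\rceil$. Let $S,S',T,T'$ be the sets of the $i_l,i'_l,j_t,j'_t$, respectively. Then
$$X:=P(S\cup T)-P(S'\cup T)-P(S\cup T')+P(S'\cup T')=\frac1{4m}\sum_{l,t}G(i_l,i'_l,j_t,j'_t),$$
where $G(i,i',j,j')=Q_{ij}-Q_{i'j}-Q_{ij'}+Q_{i'j'}$. Each of the four unions is uniform on $E$, so
$$\mathbb E|e^{\mathrm iX}-1|^2\le16\,\mathbb E|e^{\mathrm iP(\omega)}-1|^2.$$

Given $\xi,\xi'$ and the unordered pairs, $X$ is a bilinear form in independent signs. Its variance $\sigma^2=(4m)^{-2}\sum_{l,t}G^2$ is at most one. Its fourth moment is at most $9\sigma^4$, by Khintchine's inequality in each group of signs and Minkowski's inequality. Since $|e^{\mathrm ix}-1|^2\ge x^2-x^4/12$, we conclude that
$$\mathbb E|e^{\mathrm iP(\omega)}-1|^2\ge\frac{\mathbb E\sigma^2}{64}\gtrsim\mathbb E\,G(i,i',j,j')^2 \tag{13}$$
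for four uniformly chosen distinct vertices.

*Step 3: the positions cannot be recovered.* Condition on $i,i'\in I_1$ and $j,j'\in I_2$, an event whose probability is bounded below. Since $\xi'_{I_2}=\xi_{I_2}$,
$$G=v^\top H\{\Psi(\xi_j)-\Psi(\xi_{j'})\},\qquad v=\Psi(\xi_i)-\Psi(\xi'_i)-\Psi(\xi_{i'})+\Psi(\xi'_{i'}).$$
Put $\sigma_0^2=\int\psi^2$. Average the outer product of $\Psi(\xi_j)-\Psi(\xi_{j'})$ with itself over distinct $j,j'\in I_2$. The resulting matrix has mean $2\sigma_0^2\mathrm{Id}/D$, and each entry has standard deviation $O(n^{-1/2})$. As $\|Hv\|_\infty\le4$ and $\|Hv\|_2^2=D\|v\|_2^2$,
$$\mathbb EG^2\ge2\sigma_0^2\,\mathbb E\|v\|_2^2-CD^2/\sqrt n.$$

We have $\|v\|_2\ge\|\Psi(\xi_i)\|_2$ unless $\xi_i$ shares its cell with $\xi_{i'}$, $\xi'_i$ or $\xi'_{i'}$. The first event has probability $1/D$. Independence of the positions and (9) bound the mutual informations by
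$$\sum_{l\in I_1}\mathrm I(\xi_l;\mathcal D)\le\mathrm I(\xi_{I_1};\mathcal D)\le6N\delta^2.$$
By Fano's inequality, each of the other two events has probability at most $(CN\delta^2/n+\log2)/\log D$. For small $c_2$ and large $D_0$, this gives $\mathbb E\|v\|_2^2\ge\sigma_0^2/2$. With $D_0$ and $n$ large, (12) and (13) now yield $\mathcal R_{\rm iid}\gtrsim\delta^2$.

Finally, let $D$ be the largest power of two not exceeding $\max\{D_0,(u\wedge n)^{1/(4a_0)}\}$. Both $uD^{-2a_0}$ and $\log D$ are at least $c\log\{1+(u\wedge n)\}$. Substitute this in (11). □

**Theorem 3.1** (Minimax lower bounds)**.** Let $2\le m\le n/2$. Then $\mathcal R_{\rm iid}\gtrsim\varepsilon_{\rm iid}$ for all $\alpha>0$, and $\mathcal R_{\rm fix}\gtrsim\varepsilon_{\rm fix}$ for $\alpha\le1$.

*Proof.* Let $A_\bullet$ be the minimum over $M$ in (2). We claim that $\mathcal R_\bullet\gtrsim1\wedge A_\bullet$. If the curves $M/N$ and $L^2\Phi_\bullet(M)$ cross, apply Lemma 3 at the crossing. If the first is always larger, then $A_\bullet\le2/N$ and (10) applies. If it is always smaller, Lemma 3 with $M=B$ gives $\mathcal R_\bullet\gtrsim1$.

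When $u\le n^{4+4\gamma}$, Lemma 4 supplies the remaining term of (2). Suppose that $u>n^{4+4\gamma}$. By (3), $1\wedge(r/m)\ge1/(6K)$, and so $\Phi_\bullet(M)\gtrsim mM^{-1-2\gamma}$. Therefore
$$NA_\bullet\gtrsim\min_{M\ge1}\{M+uM^{-1-2\gamma}\}\ge u^{1/(2+2\gamma)}\gtrsim n\log(1+u).$$
The remaining term is then absorbed by $A_\bullet$. □

## 4 Technical lemmas

The first lemma follows the approach to model selection through discretized models; compare Birgé [2006].

**Lemma 5** (Oracle inequality)**.** Fix $\theta\in[0,1]^E$, the lists, and a listed space $V_0$. With probability at least $1-2e^{-t}$,
$$\|\hat\theta-\theta\|^2\le C\Big\{\operatorname{dist}^2(\theta,V_0)+\frac{\dim V_0+w_{V_0}+t}N\Big\},$$
where $C$ is absolute.

*Proof.* Set
$$\Delta(v)=\|\theta-\bar v\|^2+\|v-\bar v\|^2,\qquad Z(v)=2\langle\mathcal A/\rho-\theta,\bar v-\theta\rangle.$$
Then $\frac12\|\theta-v\|^2\le\Delta(v)\le\|\theta-v\|^2$. Up to an additive constant, the criterion in (5) equals $\Delta(v)-Z(v)+\operatorname{pen}(V)$.

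A Bernoulli$(p)$ variable $Y$ satisfies $\log\mathbb Ee^{x(Y-p)}\le px^2$ for $|x|\le1$. Hence $\mathbb Ee^{\pm NZ(v)/8}\le e^{N\Delta(v)/16}$. Summing one lattice coordinate at a time gives
$$\sum_{v\in\Lambda_V}e^{-N\Delta(v)/32}\le\sum_{v\in\Lambda_V}e^{-N\|\theta-v\|^2/64}\le(1+8\sqrt\pi)^{\dim V}\le e^{3\dim V}.$$
By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
$$Z(v)\le\tfrac34\Delta(v)+\operatorname{pen}(V)+8t/N\quad\text{for all }V\text{ and }v\in\Lambda_V.$$

Choose $v_0\in\Lambda_{V_0}$ with $\Delta(v_0)\le\operatorname{dist}^2(\theta,V_0)+\dim V_0/(4N)$. With probability at least $1-e^{-t}$, we have $-Z(v_0)\le\Delta(v_0)/2+8t/N$. On both events, minimality of $\hat v$ gives
$$\tfrac14\Delta(\hat v)\le\tfrac32\Delta(v_0)+\operatorname{pen}(V_0)+16t/N.\qquad\square$$

Bachmayr et al. [2021] used partition generating functions to count symmetric polynomials uniformly in the number of variables. We use the same counting method, with weights suited to Hölder smoothness.

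**Lemma 6** (Truncation of multisets)**.** Consider a set of modes, with at most $C_02^{jd}$ modes at each level $j\ge0$, where $C_0$ depends only on $d$ and $s$. Let $\nu$ range over multisets of at most $m$ modes, and let $\nu_j$ count the members of level $j$. There is a set $\mathcal S$ of at most $eM$ multisets, depending on $\alpha$ only through $s$, such that
$$\sum_\nu\nu_ja_\nu^2\le mA\,2^{-2j\alpha}\ \text{ for all }j\quad\Longrightarrow\quad\sum_{\nu\notin\mathcal S}a_\nu^2\lesssim A\,\Phi_{\rm fix}(M).$$

*Proof.* For $\kappa>0$, define
$$x_j=2^{jd}/\kappa,\qquad g_j=\log(1+x_j^{2s+1}),\qquad \mathcal S=\Big\{\nu:\sum_jg_j\nu_j\le\kappa\wedge m\Big\}.$$
Since $0<\gamma<2s+1$, we have $\sum_jg_jx_j^{-\gamma}\le C$. Hence
$$\sum_{\nu\notin\mathcal S}a_\nu^2\le\frac{mA}{\kappa\wedge m}\sum_jg_j2^{-2j\alpha}\lesssim A\Big(1+\frac m\kappa\Big)\kappa^{-\gamma}.$$

For every $y\in(0,1]$,
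$$|\mathcal S|\le e^{\kappa\wedge m}y^{-m}\prod_j(1-ye^{-g_j})^{-C_02^{jd}}.$$
If $\kappa\le m$, take $y=1$. The logarithm of the product is $C_0\kappa\sum_jx_j\log(1+x_j^{-2s-1})\le C\kappa$, so $|\mathcal S|\le e^{C\kappa}$.

If $\kappa>m$, take $y=m/(2\kappa)$. The logarithm of the product is at most $C_0m\sum_jx_j/(1+x_j^{2s+1})\le Cm$, so $|\mathcal S|\le(C\kappa/m)^m$.

In both cases $|\mathcal S|\le(1+C_1\kappa/m)^m$, with $C_1$ depending only on $d,s$. The choice $\kappa=k/C_1$ gives $|\mathcal S|\le e^K=eM$. □

The next basis is the classical one obtained by coupling spins along a tree. Filmus [2016] describes the case in which vertices are added one at a time. Let $S_{ii'}$ be the operator on $\mathbb R^E$ that exchanges vertices $i$ and $i'$, and put
$$\Omega_I=\sum_{\{i,i'\}\subset I}(\mathrm{Id}-S_{ii'}).$$

**Lemma 7** (Tree basis)**.** Fix a binary tree with leaves $[n]$, and identify each node with its set of leaves. There is an orthonormal basis $(e_\nu)$ of $\mathbb R^E$, indexed by distinct multisets of at most $m$ internal nodes, such that for every node $I$,
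$$\Omega_Ie_\nu=t_I(|I|+1-t_I)e_\nu,\qquad 0\le t_I\le|I|/2.$$
Here $t_I=t_I(\nu)$ counts, with multiplicity, the members of $\nu$ contained in $I$.

*Proof.* Identify $\mathbb C^E$ with the subspace of weight $n/2-m$ in the $SU(2)$ representation $(\mathbb C^2)^{\otimes n}$. The exchange identity $S_{ii'}=\frac12+2\,\mathbf s_i\cdot\mathbf s_{i'}$ gives
$$\Omega_I=\frac{|I|}2\Big(\frac{|I|}2+1\Big)-\Big(\sum_{i\in I}\mathbf s_i\Big)^2.$$
Thus $\Omega_I$ has eigenvalue $t(|I|+1-t)$ where the total spin of $I$ is $|I|/2-t$.

By the Clebsch–Gordan rule, the tensor product of spins $j'$ and $j''$ contains exactly one copy of each spin $j'+j''-l$, for $l=0,\dots,2\min(j',j'')$. Apply this rule at every internal node $I$, and let $l$ be the multiplicity of $I$ in $\nu$. The spin of $I$ is then $|I|/2-t_I(\nu)$.

Each resulting irreducible component meets $\mathbb C^E$ in a line if $t_{[n]}\le m$, and in zero otherwise. These lines have distinct joint eigenvalues for the real symmetric operators $\Omega_I$. They are therefore orthogonal and have real generators. □

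The last lemma uses a smoothed random partition built by correlated sampling. Kindler et al. [2008] used correlated sampling to construct partitions with small boundary. The Poisson representation is that of Li and El Gamal [2018].

**Lemma 8** (Lower bound from smooth random cells)**.** Let $0<\lambda\le1\le q$. Let $p_x$, $x\in([0,1]^d)^m$, be positive probability densities on a Euclidean space, symmetric and smooth in $x$, with
$$|\partial_x^\beta p_x|\le C\lambda q^{|\beta|}p_x,\qquad1\le|\beta|\le s.$$
If $\lambda<1$, assume also that changing one $x_i$ changes $\log p_x$ by at most $C\lambda$. For i.i.d. uniform positions and independent uniform $\omega,\omega'\in E$, put $\eta=\mathbb E\int\sqrt{p_{\xi_\omega}p_{\xi_{\omega'}}}$. Then
$$\mathcal R_{\rm iid}\gtrsim\min\Big\{1,\ \frac{L^2}{\lambda^2q^{2\alpha}},\ \frac1{N\eta}\Big\}.$$

*Proof.* Let $(Y_v,\Gamma_v)$ be a Poisson process with Lebesgue intensity on the product of the sample space and $(0,\infty)$. For each $x$, the values $T_v(x)=\Gamma_v/p_x(Y_v)$ form a unit-rate Poisson process. Define
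$$\pi_v(x)=\frac{T_v(x)^{-2}}{\sum_{v'}T_{v'}(x)^{-2}},\qquad\phi_v=\chi(\pi_v),$$
where $\chi$ is smooth, $[0,1]$-valued, zero on $[0,0.6]$ and one on $[0.7,1]$. The $\phi_v$ are symmetric and have disjoint supports. For every $x$, the probability that some $\phi_v(x)$ equals one is an absolute constant $c_*>0$.

The denominator is almost surely finite at any fixed point. Each summand satisfies $|\partial^\beta T_v^{-2}|\le C\lambda q^{|\beta|}T_v^{-2}$. Hence the series and its derivatives up to order $s$ converge uniformly on the cube, and the sum satisfies the same bound. It follows that $|\partial^\beta\phi_v|\le C\lambda q^{|\beta|}$ for $1\le|\beta|\le s$. Also, changing one argument changes $\phi_v$ by at most $C\lambda$.

Near each point, at most one $\phi_v$ is nonzero. So for any signs $\zeta_v$, the function $h=\sum_v\zeta_v\phi_v$ obeys the same bounds. If $x$ and $y$ differ only in argument $i$ and $|\beta|<\alpha$, then
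$$|\partial^\beta h(x)-\partial^\beta h(y)|\le C\lambda q^{|\beta|}\min(1,q|x_i-y_i|)\le C\lambda q^\alpha|x_i-y_i|^{(\alpha-|\beta|)\wedge1}.$$
Thus $f=\frac12+\delta h$ belongs to $\mathcal H(\alpha,L)$ whenever $\delta\le\min\{1/4,\ cL/(\lambda q^\alpha)\}$.

If $\phi_v(x)\phi_v(x')>0$, then $v$ minimizes both $T_\cdot(x)$ and $T_\cdot(x')$. By Mecke's formula, the probability that such a $v$ exists is at most
$$\int\!\!\int_0^\infty\exp\Big(-\frac t{p_x(y)\wedge p_{x'}(y)}\Big)dt\,dy=\int p_x\wedge p_{x'}\le\int\sqrt{p_xp_{x'}}.$$
Let $n_v$ count the hyperedges $\omega'$ with $\phi_v(\xi_{\omega'})>0$. The last display gives
$$\mathbb E\sum_vn_v\mathbf 1\{\phi_v(\xi_\omega)=1\}\le B\eta.$$
By Markov's inequality, with probability at least $c_*/2$ there is a $v$ with $\phi_v(\xi_\omega)=1$ and $n_v\le2B\eta/c_*$.

Give the signs independent uniform priors. To bound the error at such an $\omega$, reveal the positions, the Poisson process and all signs except $\zeta_v$. Then $\theta_\omega=\frac12+\delta\zeta_v$. By (9), the divergence between the two remaining hypotheses is at most $24\rho\delta^2n_v\le48N\eta\delta^2/c_*$. If $\delta^2\le c/(N\eta)$, Le Cam's two-point bound gives conditional risk at least $c\delta^2$ at $\omega$. Average, and take the largest admissible $\delta$. □

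## References

M. Bachmayr, G. Dusson, C. Ortner, and J. Thomas. Polynomial approximation of symmetric functions. arXiv:2109.14771, 2021.

K. Balasubramanian. Nonparametric modeling of higher-order interactions via hypergraphons. arXiv:2105.08678, 2021.

L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42(3):273–325, 2006.

Y. Filmus. An orthogonal basis for functions over a slice of the Boolean hypercube. *Electronic Journal of Combinatorics*, 23(1), 2016.

C. Gao, Y. Lu, and H. H. Zhou. Rate-optimal graphon estimation. *Annals of Statistics*, 43(6):2624–2652, 2015.

G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In *Proceedings of FOCS*, 2008.

O. Klopp, A. B. Tsybakov, and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Annals of Statistics*, 45(1):316–354, 2017.

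C. Lee. Hypergraphon estimation error 4. Note, March 7, 2021.

C. Lee and M. Wang. Statistical and computational efficiency for smooth tensor estimation with unknown permutations. arXiv:2111.04681, 2021.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11):6967–6978, 2018.
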